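# A Computational Curse of Lags in Lipschitz Invertible VARMAX Models, Assuming Noisy Parities Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an invertible nonlinear VARMAX model, a recurrent forecaster can converge at a rate set by the number $d$ of arguments of the model, however many lags are needed to reconstruct the innovations. We ask whether a feasible algorithm can do so. Consider bounded, stationary, Lipschitz models whose residual recursion contracts in mean square after $K$ steps. The minimax risk is of order $T^{-2/(2+d)}$ for every $K$. Under a standard hardness conjecture for sparse noisy parities, we prove that the best rate attainable in polynomial time for every fixed Lipschitz constant is $T^{-\Theta(1/K)}$, as for nonparametric regression on $K$ lags. This holds already for scalar ARMAX(1,1) models with i.i.d. inputs and innovations. It also holds for bivariate models whose innovations are recovered exactly after $K$ steps. The gap closes if the smoothness exceeds one or if the recursion contracts in a single step.

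**Keywords:** recurrent neural networks, invertibility, minimax rates, computational lower bounds.

## 1 Introduction

A moving-average term makes the conditional mean of a time series depend on a long history, and nonparametric regression on that history pays for every lag. A recurrent neural network (RNN) can instead carry estimates of the innovations in its hidden state. Chen, Chen, Shen, and Xiu (2026) develop this argument for nonlinear vector autoregressive moving-average models with exogenous inputs (VARMAX). They bound the approximation and estimation errors of RNNs and show that, under an invertibility condition, recurrence improves on lag truncation.

A forecaster must also be computed. This paper asks how much of the statistical advantage of recurrence remains when the running time is polynomial in the sample size $T$.

For Lipschitz models, we find that little of it remains in the worst case. Let $K$ be the number of steps after which the residual recursion contracts. Without a limit on computation, the optimal risk exponent is $2/(2+d)$ for every $K$. If sparse noisy parities are hard, the optimal polynomial-time exponent is of order $1/K$ (Theorem 1). The lower bound covers every architecture and every training method, including gradient descent on plain, LSTM, and GRU networks.

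Two further results locate the phenomenon. For vector series, a gap persists under exact finite-step invertibility, even when the one-step expansion factor is arbitrarily close to one (Theorem 2). The gap disappears when that factor is below one, as in Chen et al. (2026), or when the Hölder smoothness exceeds one (Theorem 3). Thus, for Lipschitz models, relaxing one-step contraction to ordinary invertibility leaves the minimax exponent unchanged but can make the feasible exponent arbitrarily small.

The obstacle to a hardness proof is that an invertible VARMAX model has no obvious place to hide anything. Its state is the conditional mean, which is observed with noise at every date. That state is also a function of past data, so there is no private randomness. We therefore let the state mask itself. Its binary digits are parities of secret bits selected by recent inputs. Together the digits determine the state, while any short product of them is a long parity. We then show that a cluster of noisy digits can be simulated from a *single* long parity. This last step is what yields the order $1/K$.

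Our work is related to computational lower bounds for hidden Markov models; see Mossel and Roch (2005) and Han, Jiang, and Wu (2024). The closest result is that of Sharan, Kakade, Liang, and Valiant (2018), who use planted constraint satisfaction to show that efficient algorithms cannot substantially improve on short-window predictors. These constructions keep information in latent states that the observations do not display. We work in a fixed nonparametric class, of fixed dimension, whose state is displayed. The masking idea comes from Ishai, Sahai, and Wagner (2003), and the replacement of weak noisy observations by rare probes comes from Duc, Dziembowski, and Faust (2014). Our passage from bits to continuous data follows Ma and Wu (2015).

Our upper bounds build on regression with estimated residuals. For linear models this is extended least squares, whose analysis requires a positive-real condition (Ljung (1977); Lai and Wei (1986)). Bühlmann and McNeil (2002) and Deng, Shen, and Chan (2026) iterate nonparametric regressions in GARCH models under one-step contraction. The latter obtain the rate of Stone (1982) up to logarithms.

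Section 2 introduces the model and Section 3 states the results. Sections 4 and 5 contain the proofs.

## 2 Model Setup

### 2.1 Data-Generating Process

Fix integers $r,k,p,q\ge1$ and $B\ge2$, and let $d=(p+q)r+k$. We observe $Y_t\in\mathbb R^r$ and $X_t\in\mathbb R^k$ for $1\le t\le T$, where

$$Y_t=\varphi^\star(Z_t)+\varepsilon_t,\qquad Z_t:=\big(Y_{(t-1:t-p)},\varepsilon_{(t-1:t-q)},X_{t-1}\big)\in\mathbb R^d. \tag{1}$$

Write $\mathbb E_t$ for expectation given the history of $(Y,X,\varepsilon)$ through date $t$, and $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** *The process $(Y_t,X_t,\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary, its coordinates are bounded by $B$, and $\mathbb E_{t-1}\varepsilon_t=0$.*

The forecasting target is $m_t:=\mathbb E_{t-1}Y_t=\varphi^\star(Z_t)$.

**Assumption 2.** *For some $\beta\ge1$, $\varphi^\star\in\mathcal H^\beta(L)$. That is, with $j=\lceil\beta\rceil-1$, the value $\varphi^\star(0)$ and the derivatives of orders $1,\dots,j$ are bounded by $L$, and the derivatives of order $j$ are $(\beta-j)$-Hölder on $\mathbb R^d$ with constant $L$.*

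The case $\beta=1$ is the Lipschitz class, the natural class for ReLU networks and continuous threshold models.

**Definition 1** (Residual Recursion). *Given $e\in\mathbb R^{qr}$, set $\bar\varepsilon_{(t-K:t-K-q+1)}=e$. For $t-K<u\le t$, let*
$$\bar m_u=\varphi^\star\big(Y_{(u-1:u-p)},\bar\varepsilon_{(u-1:u-q)},X_{u-1}\big),\qquad\bar\varepsilon_u=Y_u-\bar m_u .$$
*Define $\Phi_{t,K}(e):=\bar m_t$.*

**Assumption 3.** *For every $t$ and every random $e\in[-2B,2B]^{qr}$ determined by the history through date $t-K$,*
$$\mathbb E\|\Phi_{t,K}(e)-m_t\|^2\le\frac1{4q}\,\mathbb E\|e-\varepsilon_{(t-K:t-K-q+1)}\|^2 .$$

This is a quantitative form of the invertibility of Granger and Andersen (1978). Every invertible linear model satisfies it for some $K$. We call a model *exactly invertible* if, almost surely, $\Phi_{t,K}(e)=m_t$ for all $e\in\mathbb R^{qr}$.

We also consider the one-step condition

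$$|\varphi^\star_i(y,e,x)-\varphi^\star_i(y,e',x)|\le\sum_{j=1}^{qr}\theta_{i,j}|e_j-e'_j|,\qquad \max_{i\le r}\sum_{j=1}^{qr}\theta_{i,j}\le\bar\theta . \tag{2}$$

With $\bar\theta<1$, this is the contraction used in Lemmas 14 and 15 of the supplement to Chen et al. (2026). It implies Assumption 3 once $r\bar\theta^{2\lceil K/q\rceil}\le1/(4q)$.

Let $\mathcal P(\beta,K,L)$ be the class of models satisfying Assumptions 1–3. The *risk* of a forecaster over a class is the supremum of $\mathbb E\|\widehat m_{T+1}-m_{T+1}\|^2$ over that class.

### 2.2 Computation

A *polynomial-time forecaster* is a randomized Turing machine that reads binary digits of the observations and stops in time polynomial in $T$. The machine and the polynomial may depend on all the parameters of the class.

**Definition 2.** *Let $\alpha_{\rm poly}(K)$ be the supremum of those $\alpha$ such that, for every $L$, some polynomial-time forecaster has risk $O(T^{-\alpha})$ over $\mathcal P(1,K,L)$.*

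Our lower bounds rest on the sparse noisy parity problem, also called noisy XOR. Write $[n]=\{1,\dots,n\}$, and draw a secret $z$ uniformly from $\{\pm1\}^n$. A *planted sample* consists of independent uniform indices $i_1,\dots,i_\nu\in[n]$ and the label $z_{i_1}\cdots z_{i_\nu}$, flipped with probability $1/4$. In a *null sample*, the label is an independent fair sign. Samples are independent given $z$. The *advantage* of a test is the difference between its acceptance probabilities on planted and on null samples.

**Assumption 4.** *There is $c_0\in(0,1/2)$ such that, for every sufficiently large fixed $\nu$, no randomized polynomial-time test based on $\lfloor n^{c_0\nu}\rfloor$ samples has advantage bounded away from zero as $n\to\infty$.*

Conjectures of this kind go back to Feige (2002) and Alekhnovich (2003). The usual version allows every $c_0<1/2$. It is supported by statistical-query and sum-of-squares lower bounds (Feldman, Perkins, and Vempala (2018); Kothari et al. (2017)). Bangachev et al. (2024) review the evidence and the applications.

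## 3 Main Theoretical Results

We start with the benchmark in which computation is unrestricted.

**Proposition 1.** *For every $\beta\ge1$, $K\ge1$, and $L>0$, the minimax risk over $\mathcal P(\beta,K,L)$ is of exact order $T^{-2\beta/(2\beta+d)}$.*

Here $K$ affects only the constant. Our main result shows that, for efficient forecasters, it determines the order of the exponent. Define

$$w:=K-1+\max(p,q),\qquad D:=w(2r+k).$$

**Theorem 1.** *For every $K\ge2$,*
$$\frac{2}{2+D}\ \le\ \alpha_{\rm poly}(K)\ \le\ \frac{32}{c_0^2\,(K-1)} .$$
*The first inequality is unconditional, and the second holds under Assumption 4. The second remains true if $\varphi^\star$ is required to be piecewise linear and $\{X_t\}$, $\{\varepsilon_t\}$ are required to be independent i.i.d. sequences.*

For the scalar model $Y_t=\varphi^\star(Y_{t-1},\varepsilon_{t-1},X_{t-1})+\varepsilon_t$, the minimax rate is therefore $T^{-2/5}$, while the polynomial-time rate is $T^{-\Theta(1/K)}$. The next theorem shows that a gap remains without the mean-square form of Assumption 3, and without large Lipschitz constants.

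**Theorem 2.** *Suppose that Assumption 4 holds.*

*(i) Let $r\ge2$ and $\alpha>32/(c_0^2K)$. For some $L$, no polynomial-time forecaster has risk $O(T^{-\alpha})$ over the exactly invertible models in $\mathcal P(1,K,L)$ with independent i.i.d. inputs and innovations.*

*(ii) Let $r\ge4$ and $k\ge2$. There is an absolute constant $L_0$ with the following property. For every $\bar\theta>1$ and $\alpha>0$, there is $K$ such that no polynomial-time forecaster has risk $O(T^{-\alpha})$ over the exactly invertible models in $\mathcal P(1,K,L_0)$ that satisfy (2).*

In an exactly invertible model, $m_t$ is a Lipschitz function of the last $w$ observations. A histogram regression on these lags already has an exponent of order $1/K$. By part (i), no efficient method improves this exponent by more than a factor independent of $K$. Yet an inefficient recurrent method attains $2/(2+d)$.

**Theorem 3.** *A polynomial-time forecaster has risk $O(T^{-2\beta/(2\beta+d)})$ in each of the following cases:*

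*(i) over $\mathcal P(\beta,K,L)$, when $\beta>1$;*

*(ii) over the models in $\mathcal P(\beta,K,L)$ that satisfy (2) with a fixed $\bar\theta<1$, when $\beta=1$.*

The forecaster in Theorem 3 is a recurrent network with fixed gates and fixed local-polynomial features. Its output weights are updated by recursive least squares, and its residuals are fed back as inputs. In part (i), the number of gates is independent of $T$ but grows at least exponentially in $K$.

The lower bounds are worst-case statements. The hard models vary with $T$, and so does their input distribution. In Theorems 1 and 2(i), that distribution has a density bounded by two, and $L$ depends on $K$ and $\alpha$ but not on $T$. We do not determine the constant in $\Theta(1/K)$ or settle the case $\bar\theta=1$.

## 4 Technical Lemmas and Their Proofs

Below, $C$ denotes a constant that may depend on fixed parameters but not on $T$, $n$, or $z$. Lemmas 1 and 2 collect known results.

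**Lemma 1** (Cesa-Bianchi and Lugosi (2006), Section 3.3 and Theorem 11.8). *The following bounds hold for arbitrary sequences.*

*(i) If the outcomes and the predictions of $N$ experts lie in a fixed bounded set, the cumulative squared loss of the exponentially weighted average exceeds that of the best expert by at most $C\log N$.*

*(ii) Let $|y_t|\le B$, $A_t=I+\sum_{u\le t}\psi_u\psi_u^\top$, and $\widehat y_t=\psi_t^\top A_t^{-1}\sum_{u<t}\psi_uy_u$ (the Vovk–Azoury–Warmuth rule). For every vector $a$,*
$$\sum_{t\le T}(y_t-\widehat y_t)^2\le\sum_{t\le T}(y_t-a^\top\psi_t)^2+\|a\|^2+B^2\log\det A_T .$$

**Lemma 2.** *(i) On a fixed cube, $\mathcal H^\beta(L)$ has a sup-norm $\delta$-cover of log-cardinality at most $C\delta^{-d/\beta}$ (Kolmogorov and Tikhomirov (1959)).*

*(ii) A Lipschitz map from a subset of a metric space into a finite metric tree extends to the whole space with the same Lipschitz constant (Aronszajn and Panitchpakdi (1956); Kirk (1998)).*

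Lemmas 3–5 construct the self-masking state and connect it to noisy parities. Lemmas 6 and 7 control forecasters that use their own residuals.

### 4.1 A Self-Masking State

**Definition 3** (Registers). *Fix integers $b,\ell\ge1$, let $V=b\ell$, and fix sets $S_1,\dots,S_V\subset[\ell]\times[b]$. Each slot $(u,i)\in\mathbb Z\times[b]$ holds an independent uniform index $I_{u,i}\in[n]$. Given $z\in\{\pm1\}^n$, define letters and words by*
$$\xi_u:=(z_{I_{u,1}},\dots,z_{I_{u,b}})\in\Sigma:=\{\pm1\}^b,\qquad v_t:=(\xi_{t-1},\dots,\xi_{t-\ell})\in\Sigma^\ell .$$
*For $v\in\Sigma^\ell$, let $\chi_a(v):=\prod_{(j,i)\in S_a}v_{j,i}$. The register $(a,t)$ has date $t$ and value $\chi_{a,t}:=\chi_a(v_t)$. It reads the slots $(t-j,i)$ with $(j,i)\in S_a$.*

For a finite set $A$ of registers, let $\operatorname{odd}(A)$ be the set of slots read by an odd number of its members. Then

$$\chi_A:=\prod_{(a,t)\in A}\chi_{a,t}=\prod_{(u,i)\in\operatorname{odd}(A)}z_{I_{u,i}} . \tag{3}$$

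**Lemma 3.** *Fix $J,\ell\ge1$. For all sufficiently large $b$, the sets $S_a$ can be chosen so that:*

*(i) $v\mapsto(\chi_1(v),\dots,\chi_V(v))$ is a bijection from $\Sigma^\ell$ to $\{\pm1\}^V$;*

*(ii) $|\operatorname{odd}(A)|\ge V/4$ for every nonempty set $A$ of at most $J$ registers whose dates lie among $J\ell$ consecutive integers.*

*Proof.* We use random coding. Draw the indicator vectors of the $S_a$ independently and uniformly from $\mathbb F_2^V$. They form a basis, which gives (i), with probability $\prod_{j\le V}(1-2^{-j})>1/4$.

Fix $A$ as in (ii). Choose an $a$ that occurs in $A$, let $t$ be the latest date with $(a,t)\in A$, and condition on the sets other than $S_a$. Modulo two, the indicator of $(t-j,i)\in\operatorname{odd}(A)$ equals the indicator of $(j,i)\in S_a$, plus a constant, plus indicators of $(j',i)\in S_a$ for some $j'<j$. This relation is unitriangular. The $V$ indicators indexed by $[\ell]\times[b]$ are therefore independent fair bits, and Hoeffding's inequality gives
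$$\mathrm P\big(|\operatorname{odd}(A)|<V/4\big)\le e^{-V/8}.$$
Up to translation in time, there are at most $(VJ\ell)^J$ such sets $A$. For large $b$, $(VJ\ell)^Je^{-V/8}<1/4$, so (i) and (ii) hold together with positive probability. □

The next lemma is the core of the lower bound. Weak observations of all past registers do not allow an efficient algorithm to predict the next one.

**Lemma 4.** *Suppose that Assumption 4 holds. Fix $\ell\ge1$ and a rational $s$ with $0<s<c_0^2\ell/16$. Let $J=\lceil3s\rceil+1$, fix $b$ sufficiently large, and take the sets $S_a$ from Lemma 3. Put*
$$h:=n^{-b},\qquad T:=\lceil h^{-s}\rceil,\qquad\gamma:=h^{1/3}.$$
*Let $\widetilde\chi_{a,t}$ be $\chi_{a,t}$ multiplied by an independent sign of mean $\gamma$. Then no polynomial-time algorithm, given all $I_{t,i}$ and $\widetilde\chi_{a,t}$ with $1\le t\le T$, outputs $\chi_{1,T+1}$ with probability tending to one uniformly in $z$.*

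*Proof.* Suppose that such an algorithm exists. Let $\nu$ be the largest even integer not exceeding $c_0V/8$. Since $c_0\nu/2\ge c_0^2b\ell/16-c_0$, we can take $b$ so large that Assumption 4 applies to $\nu$ and

$$bs+2<c_0\nu/2 . \tag{4}$$

We construct a test for parities of length $\nu$. Because $\nu$ is even, replacing $z$ by $z_1z$ leaves the planted samples unchanged. We may thus assume that $z_1=1$.

*Step 1: Parities of other lengths.* Let $W$ be an integer with $V/4\le W\le JV$, and let $N=\lceil W/\nu\rceil$. Among the $N\nu$ index positions of $N$ samples, designate $N\nu-W<\nu$ as surplus. Spread them evenly, so that the number in each sample is at most
$$\lceil\nu/N\rceil\le4\nu^2/V+1\le c_0\nu/2+1 .$$
To obtain each of the $N$ samples, search a fresh batch of $\lceil n^{c_0\nu/2+2}\rceil$ samples for the first one whose surplus indices all equal 1. A search fails with probability at most $e^{-n}$, in which case the test rejects.

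The search inspects only the surplus positions, so the remaining $W$ indices are independent and uniform. Multiply the $N$ labels. In the planted case, the result is the parity of $z$ at the $W$ indices, times an independent sign of mean $2^{-N}\ge2^{-JV}$. In the null case, it is an independent fair sign.

*Step 2: Sparse marking.* Set $\eta=2^{-J(V+1)}$, and take $n$ large enough that $\gamma\le\eta$. Mark each register with date in $[T]$ independently with probability $\gamma/\eta$. Also mark the challenge register $(1,T+1)$.

In the planted case, we aim to give each marked register a label equal to its value times an independent sign of mean $\eta$. Unmarked registers receive independent fair signs. After averaging over the marks, the indices and the labels dated at most $T$ then have exactly the law of the algorithm's input.

Link two marked registers if their dates differ by less than $\ell$, and call the connected components *clusters*. Different clusters read disjoint sets of slots. A cluster with more than $J$ members contains $J$ randomly marked registers within $J\ell$ consecutive dates. The probability that such a cluster exists is at most
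$$CT\gamma^J\le Ch^{J/3-s}\le Ch^{1/3}.$$
The test rejects on this event. Otherwise, Lemma 3(ii) applies to every nonempty subset of every cluster.

*Step 3: One parity per cluster.* Fix a cluster $\mathcal C$ with $j\le J$ members. For labels $y\in\{\pm1\}^{\mathcal C}$, write $y_A=\prod_{c\in A}y_c$. For nonempty $A\subset\mathcal C$, let $\mu_A$ be the mean of the noise in Step 1 when $W=|\operatorname{odd}(A)|$, and put $\pi_A=\eta^{|A|}/\mu_A$. These weights sum to at most $2^J\eta\,2^{JV}=1$. Let $\pi_\emptyset$ be the remaining mass.

Given the indices, the desired probability of $y$ is

$$2^{-j}\prod_{c\in\mathcal C}(1+\eta y_c\chi_c)=\pi_\emptyset\,2^{-j}+\sum_{\emptyset\ne A\subset\mathcal C}\pi_A\,2^{-j}\big(1+\mu_Ay_A\chi_A\big), \tag{5}$$

as is seen by expanding the product.

We sample from this mixture. Draw $A$ with probability $\pi_A$. If $A=\emptyset$, use independent fair labels. Otherwise, obtain one parity of length $|\operatorname{odd}(A)|$ from Step 1 and place its indices in the slots $\operatorname{odd}(A)$. Then draw $y$ uniformly, subject to $y_A$ being equal to the label of that parity. By (3), in the planted case the conditional probability of $y$ is $2^{-j}(1+\mu_Ay_A\chi_A)$.

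Do this independently for every cluster, and fill the unused slots dated $1-\ell,\dots,T$ with independent uniform indices. Whichever sets $A$ are drawn, all indices are independent and uniform. In the planted case, given the indices, the clusters are independent and each has law (5). This achieves the aim of Step 2. In the null case, all labels are independent fair signs, independent of the indices.

*Step 4: The test.* Run the algorithm on the indices and labels with dates in $[T]$. Accept if its output equals the label of the challenge register. The acceptance probability is $(1+\eta)/2+o(1)$ in the planted case and $1/2+o(1)$ in the null case.

There are at most $JV(T+1)$ searches. By (4), they use $O(n^{bs+c_0\nu/2+2})=o(n^{c_0\nu})$ samples. The test runs in polynomial time and its advantage tends to $\eta/2$, contradicting Assumption 4. □

We next convert weak bits into observations with additive noise. Let $f_U$ be the density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$.

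**Lemma 5.** *Fix $M\ge1$ and $c\in[0,1]^M$, and let $U_1,\dots,U_M$ be independent with density $f_U$. For small $h$, there is a randomized map with the following property. For either $\chi\in\{\pm1\}$, if its input is $\chi$ times a sign of mean $\gamma=h^{1/3}$, then its output is within total variation distance $C\exp(-h^{-1/4}/4)$ of $(U_j+hc_j\chi)_{j\le M}$.*

*Proof.* Let $P_\pm$ be the two target densities, and let $G=[-1+h^{1/4},1-h^{1/4}]^M$. Since $|(\log f_U)'(u)|\le2(1-|u|)^{-2}$, we have $|\log(P_+/P_-)|\le Ch^{1/2}$ on $G$. For small $h$, the functions
$$Q_\pm:=\frac{P_++P_-}2\pm\frac{P_+-P_-}{2\gamma}\,\mathbb I_G$$
are therefore nonnegative. They integrate to one because $G$ is symmetric and $P_+(u)=P_-(-u)$.

On input $\pm1$, draw from $Q_\pm$. The output density is $\frac{1+\gamma\chi}2Q_++\frac{1-\gamma\chi}2Q_-$, which equals $P_\chi$ on $G$. The distance is thus at most $P_\chi(G^c)\le C\exp(-h^{-1/4}/4)$. □

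For the rational vectors $c$ used below, $Q_\pm$ are bounded, compactly supported, and efficiently computable. Rejection sampling then produces any polynomial number of digits in polynomial time, with exponentially small error in total variation.

### 4.2 Residual Feedback

Consider forecasts $\widehat m_t\in[-B,B]^r$ that depend on the observations before date $t$. Define the residuals and the hidden state by
$$\widehat\varepsilon_t:=Y_t-\widehat m_t,\qquad H_t:=(Y_u,X_u,\widehat\varepsilon_u)_{t-w\le u<t}\in\Omega:=[-2B,2B]^D,$$
with zeros at dates $u\le0$. Let $\widehat Z_u$ be $Z_u$ with $\widehat\varepsilon$ in place of $\varepsilon$. For $t-K<u\le t$, it is a subvector of $H_t$. The formulas
$$\Phi(H_t):=\Phi_{t,K}\big(\widehat\varepsilon_{(t-K:t-K-q+1)}\big),\qquad\Delta(H_t):=\big(Y_u-\varphi^\star(\widehat Z_u)-\widehat\varepsilon_u\big)_{t-K<u<t}$$
define bounded Lipschitz functions on $\Omega$, with constants uniform over the class. The vector $\Delta$ measures how far the stored residuals are from obeying the true recursion.

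**Lemma 6.** *There is $\epsilon_0>0$, depending only on the class $\mathcal P(\beta,K,L)$, with the following property. Suppose that a nonrandom function $G$ and constants $\delta\le1$, $\Lambda\ge1$ satisfy*
$$\|G-\Phi\|\le\delta+\epsilon_0\|\Delta\|\ \text{ on }\Omega,\qquad\sum_{t\le T}\|Y_t-\widehat m_t\|^2\le\sum_{t\le T}\|Y_t-G(H_t)\|^2+\Lambda\ \text{ a.s.}$$
*Then $S^2:=\sum_{t\le T}\mathbb E\|\widehat m_t-m_t\|^2\le C(T\delta^2+\Lambda)$.*

*Proof.* Take expectations and use $\mathbb E_{t-1}\varepsilon_t=0$ to obtain
$$S^2\le\sum_{t\le T}\mathbb E\|G(H_t)-m_t\|^2+\Lambda .$$
The first $w$ terms are bounded. Since $\widehat\varepsilon_u-\varepsilon_u=m_u-\widehat m_u$, Assumption 3 gives
$$\sum_{w<t\le T}\mathbb E\|\Phi(H_t)-m_t\|^2\le S^2/4 .$$
For $t>w$, the entries of $\Delta(H_t)$ equal $\varepsilon_u-\widehat\varepsilon_u+\varphi^\star(Z_u)-\varphi^\star(\widehat Z_u)$. Hence $\sum_{w<t\le T}\mathbb E\|\Delta(H_t)\|^2\le C_1^2S^2$ for a constant $C_1\ge1$. Minkowski's inequality yields
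$$S\le(1/2+\epsilon_0C_1)S+\sqrt T\delta+\sqrt\Lambda+C .$$
Take $\epsilon_0=1/(4C_1)$. □

Partition $\Omega$ into equal cubes of diameter at most $\varrho$. Their indicators form a vector of *gates*, $g(H)$. The following lemma is the only place where $\beta>1$ is needed.

**Lemma 7.** *Let $\beta>1$. There is a fixed $\varrho>0$, depending only on the class, with the following property. If $\|f-\varphi^\star\|\le\delta$ on $[-2B,2B]^d$, then some linear function $G$ of*
$$g(H_t)\otimes\big(1,H_t,f(\widehat Z_t),\dots,f(\widehat Z_{t-K+1})\big),$$
*with coefficients bounded by $C$, satisfies $\|G-\Phi\|\le C\delta+\epsilon_0\|\Delta\|$ on $\Omega$.*

*Proof.* Let $\kappa=\min(\beta-1,1)$. Run Definition 1 from the stored residuals, write $\bar Z_u$ for the arguments of $\varphi^\star$, and set $x_u=\bar\varepsilon_u-\widehat\varepsilon_u$. Then $x_u=0$ at the initial dates. For $t-K<u<t$,
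$$x_u=\Delta_u-\{\varphi^\star(\bar Z_u)-\varphi^\star(\widehat Z_u)\}.$$
It follows that $\|x_u\|\le C\|\Delta\|$. Let $\partial_j\varphi^\star$ be the Jacobian in the $j$th innovation lag. For $t-K<u\le t$, Taylor's theorem gives
$$\varphi^\star(\bar Z_u)-\varphi^\star(\widehat Z_u)=\sum_{j\le q}\partial_j\varphi^\star(\widehat Z_u)\,x_{u-j}+O(\|\Delta\|^{1+\kappa}).$$
Solving this triangular system, we obtain

$$\Phi(H)=\varphi^\star(\widehat Z_t)+\Gamma(H)\Delta(H)+O(\|\Delta(H)\|^{1+\kappa}). \tag{6}$$

The matrix $\Gamma$ is a polynomial in the Jacobians, so it is bounded and $\kappa$-Hölder. We define $G$ separately on each cube. Let $H^\circ$ be the center of the cube, and let $\varrho$ be small.

*Case 1: $\|\Delta(H^\circ)\|\le\sqrt\varrho$.* Set $G=f(\widehat Z_t)+\Gamma(H^\circ)\Delta^f$, where $\Delta^f$ is $\Delta$ with $f$ in place of $\varphi^\star$. On the cube, $\|\Delta\|\le2\sqrt\varrho$. By (6), $\|G-\Phi\|\le C\delta+C\varrho^{\kappa/2}\|\Delta\|$.

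*Case 2: $\|\Delta(H^\circ)\|>\sqrt\varrho$.* Set $G=\Phi(H^\circ)$. On the cube, $\|\Delta\|\ge\sqrt\varrho/2$. Hence $\|G-\Phi\|\le C\varrho\le2C\sqrt\varrho\,\|\Delta\|$.

The constants do not depend on $\varrho$, so a sufficiently small $\varrho$ gives the claim. □

## 5 Proofs of the Main Results

Three conventions apply to the upper bounds. First, forecasts are clipped to $[-B,B]^r$, which can only reduce their loss.

Second, we pass from cumulative error to the risk at $T+1$ by a standard device (see Han et al. (2024)). Draw $\tau$ uniformly from $[T]$, run the procedure tuned for $T$ on the last $\tau-1$ observations, and report its next forecast. By stationarity, the resulting risk is $S^2/T$.

Third, the polynomial-time procedures round observations and forecasts to multiples of $1/T$. Lemma 1 applies to the rounded sequence. Since $\Phi$ and $\Delta$ are Lipschitz, rounding adds $O(1/T)$ to $\delta$ and $O(1)$ to $\Lambda$ in Lemma 6. The rule in Lemma 1(ii) then requires only rational linear algebra of polynomial size.

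### 5.1 Proof of Theorem 1

For the first inequality, apply Lemma 1(ii) to each coordinate with $\psi_t=g(H_t)$. Let $G$ equal $\Phi(H^\circ)$ on the cube with center $H^\circ$. Lemma 6 applies with $\delta=C\varrho$ and $\Lambda=C\varrho^{-D}\log T$. Balancing the two terms gives risk $O\{(\log T/T)^{2/(2+D)}\}$.

For the second inequality, let $\ell=K-1$ and $\alpha>32/(c_0^2\ell)$. Choose a rational $s$ with $2/\alpha<s<c_0^2\ell/16$, and adopt the notation of Lemma 4. We construct a scalar model with one input and first lags only. Any further coordinates of $Y_t$ are independent noise, and any further inputs are independent and uniform on $[0,1]$.

*Step 1: The data.* Define
$$\operatorname{enc}(v):=\sum_{a\le V}2^{-a}\chi_a(v).$$
By Lemma 3(i), this is a bijection from $\Sigma^\ell$ onto the odd multiples of $2^{-V}$ in $(-1,1)$. We call these numbers *code points*.

Let $R=4^{V+3}q$. Divide $[0,1]$ into $Rn^b$ equal cells, labeled lexicographically by $(I,\omega)\in[n]^b\times[R]$. Let the $X_t$ be i.i.d. and uniform on the union of the middle halves of the cells. Their labels $(I_t,\omega_t)$ are independent and uniform. For $x$ in a cell, write $\omega(x)$ for its second label and $\xi(x)\in\Sigma$ for the letter that its first label selects from $z$.

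With independent $U_{a,t}$ of density $f_U$, set

$$\varepsilon_t=\sum_{a\le V}2^{-a}U_{a,t},\qquad m_t=h\operatorname{enc}(v_t),\qquad Y_t=\sum_{a\le V}2^{-a}(U_{a,t}+h\chi_{a,t}). \tag{7}$$

Assumption 1 holds.

*Step 2: The regression function.* Write $\xi\triangleright v$ for the word obtained by prepending $\xi$ to $v$ and deleting the last letter. In each gap between neighboring code points, divide the middle half into $R$ equal subintervals. Let $G_{\xi,\omega}:\mathbb R\to[-1,1]$ be the continuous function that sends $\operatorname{enc}(v)$ to $\operatorname{enc}(\xi\triangleright v)$, is affine on the $\omega$th subinterval of each gap, and is locally constant elsewhere.

Let $\lambda(x)$ equal one on the middle halves of the cells, vanish at the cell endpoints and outside $[0,1]$, and be linear in between. Its Lipschitz constant is $4R/h$. With $\operatorname{clip}_a$ denoting projection onto $[-a,a]$, define
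$$F(m,x):=h\operatorname{clip}_{\lambda(x)}\big(G_{\xi(x),\omega(x)}(m/h)\big),\qquad\varphi^\star(y,e,x):=F(y-e,x),$$
where $F=0$ when $\lambda(x)=0$. This function is continuous and piecewise linear, and its Lipschitz constant is bounded independently of $n$ and $z$. Also $m_t=F(m_{t-1},X_{t-1})$, so (7) satisfies (1).

*Step 3: Invertibility.* Let $u$ be the error in the initial residual at date $t-K$. The residual recursion reads
$$\bar m_{j+1}=F(\bar m_j,X_j),\qquad\bar m_{t-K}:=m_{t-K}-u .$$
If $|u|\le2^{-V-1}h$, then $\bar m_{t-K}/h$ lies in the flat region around the correct code point, and the error vanishes after one step.

In general, $\bar m_{t-K+1}$ is determined at date $t-K$ and is independent of $\omega_{t-K+1}$. With conditional probability at least $1-1/R$, the point $\bar m_{t-K+1}/h$ avoids the open subintervals selected by $\omega_{t-K+1}$. The next state is then $h$ times a code point whose first letter is $\xi_{t-K+1}$. After $\ell-1$ further steps, all $\ell$ letters are correct, so $\bar m_t=m_t$. Therefore
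$$\mathbb E_{t-K}|\bar m_t-m_t|^2\le\frac{4h^2}R\,\mathbb I\big(|u|>2^{-V-1}h\big)\le\frac{4^{V+2}}R\,u^2=\frac{u^2}{4q}.$$
All these models thus belong to a single class $\mathcal P(1,K,L)$.

*Step 4: The reduction.* Suppose that a polynomial-time forecaster has risk $O(T^{-\alpha})$ over this class. Given the input of Lemma 4, form $X_t$ by drawing $\omega_t$ and a uniform point in the middle half of the cell $(I_t,\omega_t)$. Apply Lemma 5, with $M=1$ and $c_1=1$, to each $\widetilde\chi_{a,t}$, and combine the outputs with weights $2^{-a}$. Conditional on $z$ and the indices, the result is within total variation distance $CT\exp(-h^{-1/4}/4)=o(1)$ of the data in (7).

The sign of $m_{T+1}$ is $\chi_{1,T+1}$, and $|m_{T+1}|\ge2^{-V}h$. By Markov's inequality, the forecast has the wrong sign with probability at most
$$Ch^{-2}T^{-\alpha}+o(1)\le Ch^{s\alpha-2}+o(1)=o(1),$$
uniformly in $z$. This contradicts Lemma 4. □

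### 5.2 Proof of Theorem 2

*Part (i).* Use the construction above with $\ell=K$ and $R=1$. Now take $m_t=(h\operatorname{enc}(v_t),0)\in\mathbb R^2$, with independent noise as in (7) in each coordinate. Step 4 is unchanged. It remains to find a Lipschitz transition that is exactly invertible.

Let $\mathcal T$ be the metric tree whose vertices are the words over $\Sigma$ of length at most $\ell$. A unit edge joins each nonempty word to the word obtained by deleting its last letter.

Draw $\mathcal T$ in the plane with straight, noncrossing edges and with its leaves at distinct heights. Apply a shear $(a,a')\mapsto(a+P(a'),a')$, with $P$ Lipschitz, that gives each leaf $v$ the abscissa $\operatorname{enc}(v)$. These abscissae are distinct, so a vertical Lipschitz shear then brings all leaves to height zero. We obtain a bi-Lipschitz embedding $\iota:\mathcal T\to\mathbb R^2$ with $\iota(v)=(\operatorname{enc}(v),0)$ at every leaf. By Lemma 2(ii), $\iota^{-1}$ extends to a Lipschitz map $\varpi:\mathbb R^2\to\mathcal T$.

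Prepending a letter maps $\mathcal T$ isometrically into the tree of words of length at most $\ell+1$. For $v\in\mathcal T$, define $\Psi(v,x)$ by prepending $\xi(x)$ and then moving toward the root until the depth is at most $\ell\lambda(x)$. When $\lambda(x)=0$, the result is the root. The map $\Psi$ is 1-Lipschitz in $v$ and $(4\ell/h)$-Lipschitz in $x$. Hence

$$F(m,x):=h\,\iota\big(\Psi(\varpi(m/h),x)\big) \tag{8}$$

has Lipschitz constant at most some $L_F$ independent of $n$ and $z$, and $\|F\|\le Ch$.

Put $\varphi^\star(y,e,x)=F(y-e,x)$. Since $\lambda(X_t)=1$ and $\varpi\circ\iota$ is the identity, $\ell$ steps carry every initial state to $h\iota(v_t)=m_t$. The model is exactly invertible.

*Part (ii).* Choose $\ell>32/(c_0^2\alpha)$, and take $F$ from (8), with $n$ large enough that $\|F\|\le1$. Fix an integer $M\ge\max\{2,L_F,2L_F/(\bar\theta-1)\}$. We spread each application of $F$ over $M$ dates.

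Divide time into blocks of $M$ dates, alternately called odd and even. Draw the phase uniformly from its $2M$ possible values, which makes the process stationary. The first input is constant within blocks and i.i.d. across blocks, with the law used in part (i). The second input takes values in $\{0,1/3,2/3,1\}$. It records the parity of the block and whether the date is the first of its block.

Let $(m',m'')\in\mathbb R^2\times\mathbb R^2$ be the projection of $y-e$ onto $[-1,1]^4$. Define
$$\varphi^\star(y,e,x):=\Big(f'm'+\frac{i'}MF(m'',x_1),\ \ f''m''+\frac{i''}MF(m',x_1)\Big).$$
Here $f',i',f'',i''$ are 3-Lipschitz functions of $x_2$ with values in $[0,1]$. In an odd block, $(f',i',i'')=(1,0,1)$, while $f''$ is zero on the first date and one afterward. In an even block, the two halves exchange roles.

The row sums in (2) are at most $1+2L_F/M\le\bar\theta$. The Lipschitz constant and $\|\varphi^\star(0)\|$ are bounded by an absolute constant $L_0$.

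During a complete block, one half of the state is held fixed, and the other is overwritten by its image under $F$. From any initial value, one half is correct after $\ell$ complete blocks, and both are correct after $\ell+1$. The model is thus exactly invertible with $K=(\ell+2)M$.

Number the blocks so that block $j$ has indices $I_j$ and writes the word $v_{j+1}$. Each number $h\operatorname{enc}(v_j)$ appears in one coordinate of the conditional mean on $2M$ consecutive dates, with multipliers
$$c=(1/M,2/M,\dots,1,1,\dots,1).$$
No coordinate displays two words at the same date. Give every coordinate independent noise as in (7). Lemma 5, with this vector $c$, converts each $\widetilde\chi_{a,j}$ into all $2M$ noisy appearances of $\chi_{a,j}$.

We can therefore simulate the sample that runs from the first date of block 2 to the first date of block $T$. Its length is of order $T$. Conditioning on this phase multiplies the risk bound by at most $2M$. A known coordinate of the next conditional mean equals $h\operatorname{enc}(v_{T+1})/M$. As in Step 4 of Section 5.1, a forecaster with risk $O(T^{-\alpha})$ would recover $\chi_{1,T+1}$, contradicting Lemma 4. □

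### 5.3 Proof of Theorem 3

Choose $j_T$ with $2^{j_T}\asymp T^{1/(2\beta+d)}$, and let $N=2^{j_Td}$. Let $\rho(Z)$ list the features
$$2^{-\lfloor j\beta\rfloor}\,\mathbb I(Z\in\mathcal Q)\,\{2^j(Z-Z_{\mathcal Q})\}^\mu,\qquad0\le j\le j_T,\quad|\mu|<\beta .$$
Here $\mathcal Q$ ranges over the level-$j$ dyadic subcubes of $[-2B,2B]^d$, $Z_{\mathcal Q}$ is the center of $\mathcal Q$, and $\mu$ is a multi-index.

The piecewise Taylor approximation $f_j$ of $\varphi^\star$ at level $j$ has error at most $C2^{-j\beta}$. On each level-$j$ cube, $f_j-f_{j-1}$ is thus a polynomial bounded by $C2^{-j\beta}$. By equivalence of norms on polynomials of bounded degree, its coefficients in the features above are bounded by $C$. Telescoping shows that $f:=f_{j_T}$ is a linear function of $\rho$ with $O(N)$ bounded coefficients. Its error is $\delta\le C2^{-j_T\beta}$.

*Part (i).* Take the fixed gates of Lemma 7, and apply Lemma 1(ii) to each coordinate with
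$$\psi_t=g(H_t)\otimes\big(1,H_t,\rho(\widehat Z_t),\dots,\rho(\widehat Z_{t-K+1})\big).$$
The function $G$ of Lemma 7 is linear in $\psi_t$, with squared coefficient norm at most $CN$.

The number of entries of $\psi_t$ at level $j$ is of order $2^{jd}$, and their squares sum to at most $C2^{-2j\beta}$. The inequalities of Hadamard and Jensen give
$$\log\det A_T\le C\log T+C\sum_{j\le j_T}2^{jd}\log\big(1+CT2^{-j(2\beta+d)}\big)\le CN .$$
By Lemma 6, the risk is at most $C(\delta^2+N/T)\le CT^{-2\beta/(2\beta+d)}$.

*Part (ii).* Use $\psi_t=\rho(\widehat Z_t)$, and let $S_i^2=\sum_{t\le T}\mathbb E(\widehat m_{t,i}-m_{t,i})^2$. Apply Lemma 1(ii) to coordinate $i$, comparing with the $i$th coordinate of $f(\widehat Z_t)$. Taking expectations and using (2) and Minkowski's inequality, we get
$$S_i\le\bar\theta\max_jS_j+C\big(\sqrt T\delta+\sqrt N\big).$$
Maximize over $i$ and rearrange. □

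### 5.4 Proof of Proposition 1

*Upper bound.* For any $f\in\mathcal H^\beta(L)$, the $K$-step recursion driven by $f$ from a point of $\Omega$ stays in a fixed cube. Take a $\delta$-cover of $\mathcal H^\beta(L)$ on this cube. Each element $f$ of the cover defines an expert $\Phi^f(H_t)$, obtained by using $f$ in place of $\varphi^\star$. The element nearest to $\varphi^\star$ satisfies $\|\Phi^f-\Phi\|\le C\delta$. By Lemmas 1(i), 2(i), and 6, exponential weighting has risk at most $C(\delta^2+\delta^{-d/\beta}/T)$. Take $\delta=T^{-\beta/(2\beta+d)}$.

*Lower bound.* We embed a $d$-dimensional regression problem. Let $\vartheta$ be a smooth function, applied coordinatewise, that vanishes on $[-1/4,1/4]$ and is the identity outside $(-1/2,1/2)$. For a small $\lambda_0>0$, define the linear map $\Pi(y,e,x)=(u_1,\dots,u_{p+q},x)$ by
$$u_j=e_j\ \ (j\le q),\qquad u_j=(y_{j-q}-u_{j-q})/\lambda_0\ \ (j>q),$$
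where subscripts index lags. With $\mathbf e$ the first unit vector of $\mathbb R^r$, consider
$$\varphi^\star(y,e,x)=\lambda_0\vartheta(e_q)+f(\Pi(y,e,x))\,\mathbf e,$$
where $f$ is supported in $[1/2,1]^d$. Take $\lambda_0$ small, and then take the Hölder norm of $f$ below a small constant. Then $|f|\le1/16$, $\varphi^\star\in\mathcal H^\beta(L)$, and $\varphi^\star$ is $1/(2q)$-Lipschitz in $e$. The last property implies Assumption 3 for every $K$.

Let the $X_t$ be i.i.d. uniform on $[1/2,1]^k$. Arrange time in cycles with a uniform phase. Each cycle consists of $p+q$ design dates followed by one response date.

- At a design date, the coordinates of $\varepsilon_t$ are independent and uniform on $[-1,-1/2]\cup[1/2,1]$. Set $Y_t=\lambda_0\vartheta(\varepsilon_{t-q})+\varepsilon_t$.
- At a response date, let $W_t=(\varepsilon_{(t-1:t-p-q)},X_{t-1})$, and draw $\zeta_t\in\{\pm1/8\}$ with conditional mean $f(W_t)$. Set $\varepsilon_t=(\zeta_t-f(W_t))\mathbf e$ and $Y_t=\lambda_0\varepsilon_{t-q}+\zeta_t\mathbf e$.

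To verify (1), let $t-i$ be the last response date before $t$. By induction on $j$, the entries of $\Pi Z_t$ satisfy $u_j=\varepsilon_{t-j}$ for $j<i$. At a response date, this gives $\Pi Z_t=W_t$. At a design date, $i\le p+q$ and $u_i\in[-1/4,1/4]^r$, so $f(\Pi Z_t)=0$.

Since $\vartheta$ vanishes at the response innovations, the observations are a function, not involving $f$, of $O(T)$ i.i.d. pairs $(W,\zeta)$ and of independent auxiliary variables. The density of $W$ is a positive constant on $[1/2,1]^d$. With probability $1/(p+q+1)$, $T+1$ is a response date. A forecast of $m_{T+1}$ then yields an estimate of $f$ at a fresh design point.

Finally, let $f$ be a signed sum of order $\delta^{-d}$ disjoint smooth bumps, each of width $\delta$ and height $c\delta^\beta$. Changing one sign changes the law of the pairs by Kullback–Leibler divergence at most $Cc^2T\delta^{2\beta+d}$. With $\delta=T^{-1/(2\beta+d)}$ and $c$ small, Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the risk below by a constant multiple of $\delta^{2\beta}$. □
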